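# A Short Proof of the Chernoff-Information Bound for KL-LUCB

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Kaufmann and Kalyanakrishnan (2013), which states that KL-LUCB is PAC and bounds its stopping time through Chernoff information. Both the high-probability bound and the bound in expectation follow from one inequality that holds on every run. The only concentration tool is Chernoff's bound for a fixed sample size. The algorithm and its range of parameters are unchanged, and no constant is increased.

**Keywords:** Subset selection, KL-LUCB, Chernoff information.

## 1. Introduction

A Bernoulli bandit has $K\ge2$ arms with unknown means $p_1\ge\dots\ge p_K$. In the Explore-$m$ problem (Kalyanakrishnan and Stone, 2010), a learner is given $1\le m<K$, a tolerance $\epsilon\in[0,1]$ and a risk $\delta\in(0,1]$. It samples arms sequentially and then returns $m$ of them. It is *$\delta$-PAC* if it stops almost surely and, with probability at least $1-\delta$, returns a subset of $\mathcal S^*_{m,\epsilon}=\{a:p_a\ge p_m-\epsilon\}$. As usual, we assume $p_m>p_{m+1}$ when $\epsilon=0$.

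Kaufmann and Kalyanakrishnan (2013), henceforth KK, combined the LUCB algorithm of Kalyanakrishnan et al. (2012) with Kullback–Leibler confidence intervals. Their Theorem 3 shows that the resulting algorithm, KL-LUCB, is $\delta$-PAC, and bounds its stopping time in probability and in expectation. The proof uses two concentration results: the self-normalized inequality of Garivier and Cappé (2011), and a dedicated lemma, built on implicitly defined functions, that produces the Chernoff information. It also needs a case analysis of the two sampled arms and a split of the arms into two classes. The expectation requires a further tail estimate over the second half of each horizon.

Later work treats related statements. The closest is that of Tánczos et al. (2017, Lemma 2), who use the min–max form of Chernoff information on an event where the confidence bounds hold. We use that idea too. Their theorem concerns a different algorithm with $\epsilon=0$, holds in probability with an unspecified constant, and rests on a peeling argument. Garivier et al. (2016) and Réda et al. (2021) count the rounds of LUCB-type algorithms on such an event, obtaining bounds in terms of squared gaps. Katariya et al. (2018) extend the high-probability bound of KK to coarse ranking, with larger constants.

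Our contribution is a proof of the whole theorem with no peeling, no maximal or self-normalized inequality, no second concentration lemma and no tail estimate for the stopping time $\tau$. Let $M$ count the rounds at which some confidence interval could miss its mean. We show that every run satisfies
$$T\le 1+H\beta(T)+M\qquad\text{for all integers }1\le T\le\tau,$$
where $H$ is the complexity and $\beta$ the exploration rate. A union bound then controls $M$.

Two further devices are borrowed. Paying one unit for each round of failed coverage is standard in regret analysis (Auer et al., 2002). So is a union bound over sample sizes in PAC analysis (Even-Dar et al., 2006); as we recall, Kaufmann (2014) already uses one for the correctness of KL-LUCB.

Section 2 defines the complexity and Section 3 the algorithm. Section 4 states and proves the theorem, with two short deterministic arguments deferred to Appendices A and B. Appendix C gives an optional extension.

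## 2. Complexity measure and Chernoff information

Let $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with the usual conventions at $0$ and $1$. We write the Chernoff information as
$$d^*(x,y)=\inf_{z\in[0,1]}\max\{d(z,x),d(z,y)\}.\tag{1}$$
For $0<x<y<1$, KK define it as the common value $d(z^*,x)=d(z^*,y)$ at the crossing point $z^*\in(x,y)$. The definitions agree, because $d(\cdot,x)$ increases to the right of $z^*$ and $d(\cdot,y)$ increases as one moves to its left.

Every $z$ is at distance at least $|x-y|/2$ from $x$ or from $y$. Pinsker's inequality $d(z,x)\ge2(z-x)^2$ therefore gives
$$d^*(x,y)\ge (x-y)^2/2.\tag{2}$$

For $c\in[p_{m+1},p_m]$, the complexity of the problem is
$$H=H^*_{\epsilon,c}=\sum_{a=1}^K\frac1{D_a},\qquad D_a=\max\{d^*(p_a,c),\ \epsilon^2/2\}.$$
It always satisfies
$$H\ge1/\log2.\tag{3}$$
Indeed $\epsilon^2/2<\log 2$. If $c\ge1/2$, taking $z=1$ in (1) gives $D_1\le\log2$. If $c\le1/2$, taking $z=0$ gives $D_K\le\log 2$.

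## 3. The algorithm and its confidence intervals

**The exploration rate.** Throughout, fix
$$\alpha>1,\qquad k_1>2e+1+\frac e{\alpha-1}+\frac{e+1}{(\alpha-1)^2},$$
and for real $t\ge1$ set
$$\ell(t)=\log\frac{k_1Kt^\alpha}{\delta},\qquad\beta(t)=\ell(t)+\log\ell(t).$$
Both functions increase to infinity, and $\ell(t)>\log(4e+2)>5/2$.

**The KL-LUCB algorithm.** Give each arm $a$ an infinite i.i.d. sequence of rewards, and let $\hat p_{a,n}$ be the mean of the first $n$. Each arm is drawn once before round $1$. At the start of round $t$, arm $a$ has been drawn $N_a(t)$ times. Its empirical mean is $\hat p_a(t)=\hat p_{a,N_a(t)}$ and its confidence interval is
$$\mathcal I_a(t)=[L_a(t),U_a(t)]=\{q\in[0,1]:N_a(t)\,d(\hat p_a(t),q)\le\beta(t)\}.$$
Let $J(t)$ consist of $m$ arms with the largest empirical means, and choose
$$u_t\in\operatorname*{argmax}_{a\notin J(t)}U_a(t),\qquad l_t\in\operatorname*{argmin}_{a\in J(t)}L_a(t).$$
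Ties are broken arbitrarily. If $U_{u_t}(t)-L_{l_t}(t)\le\epsilon$, the algorithm returns $J(t)$ and we set $\tau=t$. Otherwise it draws $u_t$ and $l_t$ and moves to round $t+1$. Thus $1\le N_a(t)\le t$, and the total number of draws is $K+2(\tau-1)$. The pseudo-code of KK skips the stopping test in round $1$; our proof covers both conventions.

Chernoff information enters the analysis as a measure of the diameter of these intervals.

**Lemma 1** *If $x,y\in\mathcal I_a(t)$, then $N_a(t)\,d^*(x,y)\le\beta(t)$.*

**Proof** Take $z=\hat p_a(t)$ in (1). □

## 4. Analysis of KL-LUCB

### 4.1. A concentration result for the number of bad rounds

Put $Z_{a,n}=n\,d(\hat p_{a,n},p_a)$. Call an integer $t\ge1$ *bad* if $Z_{a,n}>\beta(t)$ for some arm $a$ and some $n\le t$, and *good* otherwise. Let $M$ be the number of bad integers. It depends only on the reward sequences. Since $N_a(t)\le t$, in a good round we have $p_a\in\mathcal I_a(t)$ for every arm.

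**Lemma 2** *$M$ is almost surely finite, and $\mathbb P(M>0)\le\delta$. If $\alpha>2$, then*
$$\mathbb E[M]\le\frac{4(\alpha-1)\delta}{5(\alpha-2)k_1}.$$

**Proof** Chernoff's bound says that $e^{-nd(x,p_a)}$ bounds $\mathbb P(\hat p_{a,n}\ge x)$ when $x\ge p_a$, and bounds $\mathbb P(\hat p_{a,n}\le x)$ when $x\le p_a$. Among the values $x\in\{0,1/n,\dots,1\}$ with $nd(x,p_a)>\beta(t)$, apply it to the nearest one on each side of $p_a$, if there is one. This gives
$$\mathbb P(Z_{a,n}>\beta(t))\le2e^{-\beta(t)}=\frac{2\delta}{k_1Kt^\alpha\ell(t)}\le\frac{4\delta}{5k_1Kt^\alpha}.\tag{4}$$

Since $\beta$ increases, a pair $(a,n)$ can make some $t\ge n$ bad only if $Z_{a,n}>\beta(n)$. By (4), the expected number of such pairs is at most
$$\frac{4\delta}{5k_1}\sum_{n\ge1}n^{-\alpha}\le\frac{4\delta}{5k_1}\Big(1+\frac1{\alpha-1}\Big)\le\delta.$$
Hence $\mathbb P(M>0)\le\delta$, and almost surely there are finitely many such pairs. Each makes only finitely many $t$ bad, because $Z_{a,n}$ is almost surely finite and $\beta(t)\to\infty$.

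Finally, summing (4) over $a$, $n\le t$ and $t$ gives $\mathbb E[M]\le\frac{4\delta}{5k_1}\sum_{t\ge1}t^{1-\alpha}$. For $\alpha>2$ the series is at most $\frac{\alpha-1}{\alpha-2}$. □

### 4.2. Sample complexity result and discussion

**Theorem 1** *Let $c\in[p_{m+1},p_m]$ and $H=H^*_{\epsilon,c}$. Let $C_0\ge1$ satisfy $C_0\ge\alpha\log C_0+1+\alpha/e$. For every $\alpha>1$, KL-LUCB is $\delta$-PAC, and*
$$\mathbb P\left(\tau\le C_0H\log\frac{k_1KH^\alpha}{\delta}\ \text{ and }\ J(\tau)\subset\mathcal S^*_{m,\epsilon}\right)\ge1-\delta.$$
*If $\alpha>2$, then also*
$$\mathbb E[\tau]\le2C_0H\log\frac{k_1K(2H)^\alpha}{\delta}+\frac{8(\alpha-1)\delta}{5(\alpha-2)k_1}.$$

**Comparison with the original statement.** Theorem 3 of KK has the same leading terms, with probability $1-2\delta$ in the first bound. Its additive constant $K_\alpha$ is a sum of three positive terms, one of which is $2^{\alpha-1}\delta/(k_1(\alpha-2))$. That term alone exceeds ours, since $2^x\ge(e\log2)x>8x/5$ for $x>0$. Theorem 1 therefore implies theirs. The condition $C_0\ge1$ is implicit in their paper: it excludes the spurious solutions near $0$ of the inequality defining $C_0$.

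**The iterated logarithm.** Appendix E of KK derives $C_0$ from an equation that omits the term $\log\ell(t)$ of $\beta(t)$. Lemma 3 below keeps this term and shows that the same $C_0$ suffices.

### 4.3. Proof of Theorem 1

We may assume $H<\infty$. Otherwise the bounds on $\tau$ are trivial, and the remaining claims follow by taking $c=(p_m+p_{m+1})/2$, for which $H$ is finite.

**Correctness.** Suppose the algorithm stops in a good round and returns an arm $a>m$. Then some arm $b\le m$ is not returned, and in that round
$$p_a\ge L_a\ge L_{l_\tau}\ge U_{u_\tau}-\epsilon\ge U_b-\epsilon\ge p_b-\epsilon\ge p_m-\epsilon.$$
So the output is correct whenever $M=0$.

**Counting the rounds.** We use the following variant of Proposition 1 of KK, proved in Appendix A.

**Proposition 1** *In a good round $t$ with $L_{l_t}(t)<U_{u_t}(t)$, one of the intervals $\mathcal I_{u_t}(t)$ and $\mathcal I_{l_t}(t)$ contains all three points $c$, $L_{l_t}(t)$ and $U_{u_t}(t)$.*

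Let $t<\tau$ be a good round, and let $a_t\in\{u_t,l_t\}$ be the arm given by the proposition. Its interval contains $p_{a_t}$ and $c$. It also contains two points more than $\epsilon$ apart. Applying Lemma 1 to each pair, and using (2) for the second, gives
$$N_{a_t}(t)\,D_{a_t}\le\beta(t).\tag{5}$$
(If the first test is skipped, (5) still holds in a good round $1$. All intervals then contain $1/2$ in their interior, because $\beta(1)>\log2$. So Proposition 1 applies, and $N_{a_1}(1)\epsilon^2/2\le\beta(1)$ is trivial.)

Fix an integer $1\le T\le\tau$. Since $a_t$ is drawn in round $t$, distinct good rounds $t<T$ give distinct pairs $(a_t,N_{a_t}(t))$. By (5), these pairs lie in $\{(a,n):1\le n\le\beta(T)/D_a\}$, which has at most $H\beta(T)$ elements. At most $M$ rounds are bad. Together with (3), this yields
$$T\le1+H\beta(T)+M\le H\big(\beta(T)+\log2\big)+M.\tag{6}$$

**Solving for $T$.** Write $T^*(h)=C_0h\,\ell(h)$. The following numerical fact is proved in Appendix B.

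**Lemma 3** *If $h\ge1/\log2$ and $t\ge T^*(h)$, then $h(\beta(t)+\log2)<t$.*

If $M=0$, then (6) and Lemma 3 with $h=H$ show that every integer $T\le\tau$ is less than $T^*(H)$. Hence $\tau\le T^*(H)$, and the output is correct. By Lemma 2, this happens with probability at least $1-\delta$.

For general $M$, take $h=2H$. Every integer $T\le\tau$ then satisfies $T<T^*(2H)$ or $T<T/2+M$. Therefore
$$\tau\le\max\{T^*(2H),\,2M\}.\tag{7}$$
By Lemma 2, $\tau$ is almost surely finite, which completes the PAC guarantee. Moreover $\mathbb E[\tau]\le T^*(2H)+2\mathbb E[M]$, and Lemma 2 gives the stated bound. □

## 5. Conclusion

The guarantee for KL-LUCB reduces to a count of pairs (arm, sample size). Requiring coverage on both sides of each mean makes the appearance of Chernoff information deterministic, and both terms of $D_a$ then come from the same diameter bound. Keeping the bad rounds in the count yields the expectation with no separate tail argument. The proof still uses the threshold $c$, and does not settle whether it can be removed from the complexity, as KK conjectured.

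## Appendix A. Proof of Proposition 1

The threshold $c$ comes from Kalyanakrishnan et al. (2012), and the use of the monotonicity of $d$ from Appendix D of KK. We drop $t$ from the notation.

We have $L_l<U_u$ and $L_u\le\hat p_u\le\hat p_l\le U_l$. So $\mathcal I_u$ and $\mathcal I_l$ meet, and their union is an interval. This union contains $c$. Indeed, if $J=\{1,\dots,m\}$, then $p_u\le c\le p_l$. Otherwise there are arms $a\in J$ and $b\notin J$ with $b\le m<a$, and
$$L_l\le L_a\le p_a\le c\le p_b\le U_b\le U_u.$$

Suppose that $N_u\le N_l$. Then $L_l\in\mathcal I_u$. This is clear if $L_l\ge\hat p_u$. If instead $L_l<\hat p_u\le\hat p_l$, it follows from
$$N_u\,d(\hat p_u,L_l)\le N_l\,d(\hat p_l,L_l)\le\beta.$$
If $c\in\mathcal I_u$, then $\mathcal I_u$ contains the three points. If not, then $c\in\mathcal I_l\setminus\mathcal I_u$, which forces $c>U_u$. In that case $\mathcal I_l\supset[L_l,c]$ contains the three points.

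The case $N_l\le N_u$ is the mirror image under $x\mapsto1-x$, which preserves $d$ and exchanges the roles of $u$ and $l$. □

## Appendix B. Proof of Lemma 3

Set $\lambda=\ell(h)$, $C=t/(h\lambda)\ge C_0$ and $y=\alpha(\lambda-1)$.

The convex function $g(x)=x-\alpha\log x-1-\alpha/e$ is negative at $1$ and at $2$, and nonnegative at $C_0\ge1$. Hence $C>2$ and $g(C)\ge0$. Multiplying the last inequality by $\lambda$ and using $\lambda/e\ge\log\lambda$ gives
$$C\lambda\ge\lambda+\alpha\log(C\lambda)+y\log C=\ell(t)+y\log C.\tag{8}$$

We check that the surplus $y\log C$ covers the remaining terms. Since $Kh^\alpha/\delta\ge2/\log2>e$, we have $\lambda-1>\log k_1$. Put $w=1/(\alpha-1)$ and $z=\alpha-1/2$. Then
$$k_1-e(1+w)^2>w^2-ew+e+1>0,\qquad\log(1+w)=\int_{\alpha-1}^{\alpha}\frac{ds}s\ge\frac1z,$$
using $e^2<4(e+1)$ and the convexity of $1/s$. It follows that
$$y\ge\Big(z+\frac12\Big)\Big(1+\frac2z\Big)=\frac52+z+\frac1z\ge\frac92.$$
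For such $y$ we have $2^{y-2}\ge y+1\ge\lambda$, so $C^y\ge2^{y-1}C\ge2C\lambda$. By (8), $C\lambda>\ell(t)$, and thus $y\log C>\log(2\ell(t))$. Using (8) once more,
$$\frac th=C\lambda>\ell(t)+\log(2\ell(t))=\beta(t)+\log2.\qquad\square$$

## Appendix C. The expectation for every $\alpha>1$

Theorem 1 does not depend on this appendix. Inequality (7) holds for all $\alpha>1$, so a sharper estimate of $\mathbb E[M]$ removes the restriction $\alpha>2$.

**Corollary 1** *In the setting of Theorem 1, for every $\alpha>1$,*
$$\mathbb E[\tau]\le2C_0H\log\frac{k_1K(2H)^\alpha}\delta+4\delta.$$

**Proof** For $\gamma>1$ and every integer $t\ge1$,
$$\mathbb P(\exists n\le t:Z_{a,n}>\gamma)\le2e(\gamma\log t+1)e^{-\gamma}.$$
For $t\ge 2$, this is Theorem 10 of Garivier and Cappé (2011), applied to each tail with sampling stopped at the first violation. For $t=1$ it follows from Chernoff's bound.

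Take $\gamma=\beta(t)$, and use $\beta(t)\le(1+1/e)\ell(t)$ and $\ell(t)\ge1$. Bound each series by its integral plus the maximum of its summand. With $w=1/(\alpha-1)$, this gives
$$\mathbb E[M]\le\frac{2\delta}{k_1}\sum_{t\ge1}\frac{(e+1)\log t+e}{t^\alpha}\le\frac{2\delta}{k_1}\Big((e+1)(w^2+1)+e(w+1)\Big)\le2\delta.$$
The result follows from (7). □
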